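# Row-wise ℓ₀ Bregman relaxations and optimal guarantees for non-negative sparse criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₀ Bregman relaxations (B-rex) of Essafri, Calatroni and Soubies assign a generating function to each column of the forward matrix. The relaxed criterion is exact, but in general non-convex. We ask how much is lost when the generating functions are assigned to the rows, which makes the criterion convex. We answer this question for non-negative matrices and unknowns, with no incoherence assumption. Let $G_k$ be the largest decrease of the data term that $k$ non-zero entries can achieve. For least-squares, logistic and Kullback-Leibler data terms, a deterministic rounding of the row-wise relaxation achieves $G_k/2$ with $k$ entries. It also decreases the penalized criterion by $\max_k(\sqrt{G_k}-\sqrt{\lambda_0k})_+^2$. Both results follow from a bound valid for every convex data term, and we prove that they are optimal among polynomial-time algorithms unless P = NP. Finally, reweighted ℓ₁ minimization of the column-wise B-rex attains the optimal penalized bound for least squares, but can miss it by an unbounded factor for the Kullback-Leibler divergence.

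**Keywords:** ℓ₀ regularization, Bregman distances, Poisson regression, convex relaxations, approximation algorithms.

## 1 Introduction

In photon-limited imaging, spectral unmixing and mixture estimation, the data are explained by a few non-negative components with non-negative weights. Neighbouring components are often almost identical, so the incoherence assumptions of sparse recovery fail. It is then unclear how good a solution any efficient method can promise.

We study the problem

$$
\min_{\mathbf x\in\mathbb R^N_{\ge0}} J_0(\mathbf x):=H(\mathbf x)+\lambda_0\|\mathbf x\|_0,
\qquad H(\mathbf x):=\sum_{m=1}^M f_m([\mathbf A\mathbf x]_m), \tag{1}
$$

where $\lambda_0>0$ and $f_m$ measures the fit to an observation $y_m$. A ridge term is included by appending the rows of the identity to $\mathbf A$, with losses $\lambda_2z^2/2$. The first assumption below holds throughout. The second is used only where stated.

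**Assumption 1.** The matrix $\mathbf A=(a_{mn})$ is non-negative. Each $f_m:\mathbb R_{\ge0}\to\mathbb R$ is continuous, convex and bounded from below.

**Assumption 2.** Each $f_m$ is of class $C^2$, and $f_m''$ is non-increasing on $\mathbb R_{\ge0}$.

The three data terms of [1] satisfy both assumptions (Table 1).

| Data term | $f_m(z)$ | $f_m''(z)$ |
|---|---|---|
| Least squares (LS) | $\frac12(z-y_m)^2$ | $1$ |
| Logistic regression (LR) | $\log(1+e^z)-y_mz$, $\;y_m\in\{0,1\}$ | $1/(4\cosh^2(z/2))$ |
| Kullback-Leibler (KL) | $z+b-y_m\log(z+b)$, $\;y_m\ge0$, $b>0$ | $y_m/(z+b)^2$ |

*Table 1: Data terms and their curvatures.*

Essafri, Calatroni and Soubies [1] replace the ℓ₀ term by B-rex, a continuous penalty built from one generating function per column. When $\mathbf A$ is diagonal, taking the losses themselves as generating functions gives the convex envelope of $J_0$. For other matrices, they keep exactness and give up convexity. In a diagonal matrix, however, rows and columns play the same role. We therefore ask:

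*If the losses remain the generating functions, one per row, how far from exact is the resulting convex relaxation, and can any tractable method do better?*

**Related works.** B-rex extends the CEL0 penalty [2]. It has since been tailored to KL [3] and used to compute regularization paths [4]. Global optimality results for these relaxations assume restricted isometry [5] or a Bregman form of restricted strong convexity [6]. Approximation guarantees for greedy selection depend on similar constants [7, 8].

Without such assumptions, Maurey's sampling argument and its greedy variants give errors governed by an ℓ₁ norm and a smoothness constant [9], or by bounds on density ratios [10]. For KL, these constants blow up as $b\to0$. The closest algorithmic result we know of is due to Bhaskara, Suresh and Zadimoghaddam [11]. For a non-negative system with a $k$-sparse solution, they reach relative ℓ₁ error $\varepsilon$ with $O(k/\varepsilon^3)$ entries. On the negative side, sparse least squares is hard to approximate in the residual [12], and beyond the factor $1-1/e$ in the explained variance [13].

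We borrow three tools. The convex function that we associate with a single row is known from the convexification of rank-one functions with indicator variables [14, 15, 16]. Our rounding is a binomial version of the decoupling argument of Makarychev and Sviridenko [17], made deterministic by a pessimistic estimator [18]. Our lower bound adapts Feige's reduction [19], as developed for concave coverage problems [20, 21], to columns with free amplitudes. Our contribution is the resulting tight approximation theory for (1).

**Contributions and outline.** Define the *gain* $G(\mathbf x)=H(\mathbf 0)-H(\mathbf x)$, and let $G_k$ be its supremum over non-negative $k$-sparse vectors. For the data terms of Table 1, we compute in polynomial time a $j$-sparse vector $\hat{\mathbf x}_{j,k}$ and a vector $\hat{\mathbf x}$ such that, up to any prescribed accuracy,

$$
G(\hat{\mathbf x}_{j,k})\ge\frac{j}{j+k-1}\,G_k, \tag{G1}
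$$

$$
J_0(\mathbf 0)-J_0(\hat{\mathbf x})\ge\max_{k\in[N]}\Big(\sqrt{G_k}-\sqrt{\lambda_0k}\Big)_+^2 . \tag{G2}
$$

No constant here depends on the dimensions, the coherence of $\mathbf A$ or the background $b$.

Section 2 defines the row-wise relaxation. Section 3 gives the rounding algorithm, a guarantee for all convex data terms, and (G1)–(G2). It also lowers the sparsity $O(k/\varepsilon^3)$ of [11] to $\lceil k/\varepsilon^2\rceil$. Section 4 proves matching hardness results. Section 5 determines whether reweighted ℓ₁ minimization of the column-wise B-rex achieves (G2) for LS and KL.

**Notations.**

- $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$.
- $\mathbf e_n$ is the $n$th basis vector and $\mathbf a_n=\mathbf A\mathbf e_n$. All unknowns $\mathbf x$ are non-negative.
- $d_\psi(x,z)=\psi(x)-\psi(z)-\psi'(z)(x-z)$ is the Bregman distance.
- $P_\kappa$ is a Poisson variable with mean $\kappa$.
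- For a given $k$, $S_j$ is a binomial variable with $j$ trials and success probability $1/k$.

## 2 The row-wise B-rex and its relaxation properties

### 2.1 Definition

Let $\psi$ be a generating function in the sense of [1], and let $\alpha>0$ solve $d_\psi(0,\alpha)=\lambda_0$. By [1, Proposition 5], the B-rex penalty is $\beta_\psi(x)=\psi(0)-\psi(x)+\psi'(\alpha)x$ on $[0,\alpha]$, and $\lambda_0$ beyond. For $x>0$, it has the variational form

$$
\psi(x)+\beta_\psi(x)=\min_{0<q\le1}\big\{q\,\psi(x/q)+(1-q)\psi(0)+\lambda_0q\big\}. \tag{2}
$$

Indeed, the derivative in $q$ is $\lambda_0-d_\psi(0,x/q)$, so the minimum is reached at $q=\min(1,x/\alpha)$.

Thus B-rex replaces $x$ by a random variable of mean $x$, and charges $\lambda_0$ times the probability that this variable is non-zero. We apply the same operation to each row.

**Definition 1 (Row-wise B-rex).** A pair $(\mathbf x,\mathbf q)\in\mathbb R^N_{\ge0}\times\mathbb R^{M\times N}_{\ge0}$ is *admissible* if each row of $\mathbf q$ sums to at most one, and $q_{mn}>0$ whenever $a_{mn}x_n>0$. For such a pair, let $Z_m$ take the value $a_{mn}x_n/q_{mn}$ with probability $q_{mn}$, for each $n$, and the value $0$ with the remaining probability. Set

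$$
R(\mathbf x,\mathbf q)=\sum_{m}\mathbb E f_m(Z_m),\qquad |\mathbf q|=\sum_n\max_m q_{mn}.
$$

With infima taken over admissible pairs, define

$$
J_{\rm row}(\mathbf x)=\inf_{\mathbf q}\big\{R(\mathbf x,\mathbf q)+\lambda_0|\mathbf q|\big\},
\qquad
\bar G_k=H(\mathbf 0)-\inf_{\mathbf x,\ |\mathbf q|\le k}R(\mathbf x,\mathbf q).
$$

Since $\mathbb EZ_m=[\mathbf A\mathbf x]_m$, for differentiable losses the penalty $J_{\rm row}-H$ is the infimum of

$$
\sum_m\mathbb E\,d_{f_m}(Z_m,[\mathbf A\mathbf x]_m)+\lambda_0|\mathbf q|.
$$

Its generating functions are therefore the losses themselves.

**Proposition 1.** The admissible pairs form a convex set on which $R$ is convex, and $R(\mathbf x,\mathbf q)\ge H(\mathbf x)$. Moreover, $J_{\rm row}$ is convex, $J_{\rm row}\le J_0$ and $\bar G_k\ge G_k$.

*Proof.* Convexity of the set is immediate. We have

$$
R(\mathbf x,\mathbf q)=H(\mathbf 0)+\sum_{q_{mn}>0}q_{mn}\big[f_m(a_{mn}x_n/q_{mn})-f_m(0)\big],
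$$

which is a sum of perspectives of convex functions. Partial minimization gives the convexity of $J_{\rm row}$, and Jensen's inequality gives $R\ge H$.

Given $\mathbf x$, take $q_{mn}=a_{mn}x_n/[\mathbf A\mathbf x]_m$, with $0/0=0$. Then $Z_m=[\mathbf A\mathbf x]_m$ almost surely, so

$$
|\mathbf q|\le\|\mathbf x\|_0\quad\text{and}\quad R(s\mathbf x,\mathbf q)=H(s\mathbf x)\ \text{ for all }s\ge0. \tag{3}
$$

The last two claims follow. ∎

### 2.2 Relation to exact relaxations

The column-wise criterion of [1] is $J_\Psi(\mathbf x)=H(\mathbf x)+\sum_n\beta_{\psi_n}(x_n)$, with thresholds $\alpha_n$. Its concavity condition is

$$
J_\Psi\text{ is concave in each variable }x_n\text{ on }[0,\alpha_n]. \tag{CC}
$$

When the concavity is strict, $J_\Psi$ and $J_0$ have the same global minimizers and agree at every local minimizer of $J_\Psi$ [1, Theorem 9].

**Proposition 2.** Under (CC), $J_{\rm row}\le J_\Psi\le J_0$. If each row of $\mathbf A$ has at most one non-zero entry and the generating functions are $\psi_n(t)=H(t\mathbf e_n)$, then $J_{\rm row}=J_\Psi$.

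*Proof.* If no $x_n$ lies in $(0,\alpha_n)$, then $J_\Psi(\mathbf x)=J_0(\mathbf x)\ge J_{\rm row}(\mathbf x)$. The difference $J_\Psi-J_{\rm row}$ is concave in each $x_n$ on $[0,\alpha_n]$. It is therefore non-negative everywhere, by induction on the number of coordinates in these intervals. The bound $J_\Psi\le J_0$ holds by construction.

For the second claim, each perspective term of $R$ is non-increasing in $q_{mn}$. We may thus give a common value $q_n\le1$ to all $q_{mn}$ with $a_{mn}>0$, and set the others to zero. The infimum then splits into the scalar problems (2). ∎

Both relaxations hence extend the diagonal case of [1, Proposition 11].

## 3 A rounding algorithm for minimizing $J_0$

### 3.1 Rounding an admissible pair

Fix integers $j,k\ge1$ and an admissible pair with $|\mathbf q|\le k$. Let $p_n=\max_mq_{mn}$. The *atoms* are $\mathbf v_0=\mathbf 0$ and $\mathbf v_n=(x_n/p_n)\mathbf e_n$ for $p_n>0$. With $S_i$ independent of $Z_m$, define

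$$
\Phi_i(\mathbf w)=\sum_m\mathbb E f_m\big([\mathbf A\mathbf w]_m+S_iZ_m\big),\qquad 0\le i\le j.
$$

This is an explicit sum of at most $M(N+1)(i+1)$ terms.

**Algorithm 1.** Start from $\mathbf w=\mathbf 0$. For $i=j,j-1,\dots,1$, add to $\mathbf w$ an atom $\mathbf v$ that minimizes $\Phi_{i-1}(\mathbf w+\mathbf v)$. Atoms may be repeated. Return $\mathbf w$.

**Proposition 3.** The output satisfies $\|\mathbf w\|_0\le j$ and $H(\mathbf w)\le\mathbb E R(S_j\mathbf x,\mathbf q)$.

*Proof.* See Appendix A.1. ∎

### 3.2 Guarantees for convex data terms

The bound of Proposition 3 is convex in $(\mathbf x,\mathbf q)$, so we can optimize it. Fix an accuracy $\eta>0$. For $j,k\in[N]$, solve to accuracy $\eta$ the convex problem

$$
\inf\big\{\mathbb E R(S_j\mathbf x,\mathbf q):\ (\mathbf x,\mathbf q)\text{ admissible},\ |\mathbf q|\le k\big\}, \tag{4}
$$

and let $\hat{\mathbf x}_{j,k}$ be the output of Algorithm 1 on the solution. Let $\hat{\mathbf x}$ have the smallest value of $J_0$ among these vectors, the zero vector and an $\eta$-minimizer of $H$.

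**Theorem 4 (General guarantee).** For all $j,k\in[N]$, all $\kappa\ge0$ and every admissible pair with $|\mathbf q|\le k$,

$$
H(\hat{\mathbf x}_{j,k})\le\mathbb E R(S_j\mathbf x,\mathbf q)+\eta,
\qquad
J_0(\hat{\mathbf x})\le\mathbb E R(P_\kappa\mathbf x,\mathbf q)+\kappa\lambda_0k+\eta. \tag{5}
$$

In particular, for every $k$-sparse $\mathbf x$,

$$
H(\hat{\mathbf x}_{j,k})\le\mathbb E H(S_j\mathbf x)+\eta,
\qquad
J_0(\hat{\mathbf x})\le\mathbb E H(P_\kappa\mathbf x)+\kappa\lambda_0k+\eta. \tag{6}
$$

*Proof.* The first bound in (5) follows from Proposition 3. For every integer $j\ge0$, we then have

$$
J_0(\hat{\mathbf x})\le\mathbb E R(S_j\mathbf x,\mathbf q)+\lambda_0j+\eta .
$$

For $j=0$ this uses the zero vector. For $j>N$ it uses the $\eta$-minimizer of $H$ and the inequality $R\ge\inf H$. Now average over a Poisson index $j$ of mean $\kappa k$. The resulting mixture of the $S_j$ has the law of $P_\kappa$, which proves (5). Finally, (3) gives (6). ∎

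**Example 1 (Absolute loss).** Take $f_m(z)=|z-y_m|$ and $j=\lceil k/\varepsilon^2\rceil\le N$. Then $\mathbb E|kS_j/j-1|\le\sqrt{k/j}\le\varepsilon$. Applying (6) to $k\mathbf x/j$ gives, for every $k$-sparse $\mathbf x$,

$$
\|\mathbf A\hat{\mathbf x}_{j,k}-\mathbf y\|_1\le\|\mathbf A\mathbf x-\mathbf y\|_1+\varepsilon\|\mathbf A\mathbf x\|_1+\eta .
$$

**Example 2 (KL).** For every $\mathbf x$ and every $\kappa>0$, Appendix A.3 derives from (6) that

$$
J_0(\hat{\mathbf x})\le H(\mathbf x)+\kappa\lambda_0\|\mathbf x\|_0+\|\mathbf y\|_1\Big(\frac3\kappa+e^{-\kappa}\log\Big(1+\frac{\|\mathbf A\mathbf x\|_\infty}{b}\Big)\Big)+\eta .
$$

A value of $\kappa$ of order $\log\log(1/b)$ thus offsets a small background. In comparison, the curvature bound used for KL in [1] grows like $b^{-2}$.

### 3.3 Guarantees for non-increasing curvature

Under Assumption 2, the loss caused by the random factor in (5) is controlled by its first two moments.

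**Lemma 1.** Let $\phi$ be convex and $C^2$ on $\mathbb R_{\ge0}$, with $\phi''$ non-increasing. Let $S\ge0$ be a random variable with $0<\mathbb ES^2<\infty$. Then some $t\ge0$ satisfies

$$
\phi(0)-\mathbb E\phi(tS)\ge\frac{(\mathbb ES)^2}{\mathbb ES^2}\big(\phi(0)-\phi(1)\big).
$$

*Proof.* See Appendix A.2. ∎

**Theorem 5 (Dimension-free guarantees).** Under Assumption 2, for all $j,k\in[N]$,

$$
G(\hat{\mathbf x}_{j,k})\ge\frac{j}{j+k-1}\,\bar G_k-\eta,
\qquad
J_0(\mathbf 0)-J_0(\hat{\mathbf x})\ge\Big(\sqrt{\bar G_k}-\sqrt{\lambda_0k}\Big)_+^2-\eta .
$$

In particular, (G1) and (G2) hold up to $\eta$, and

$$
G_k\le\bar G_k\le\Big(2-\frac1k\Big)G_k . \tag{7}
$$

*Proof.* Take an admissible pair with $|\mathbf q|\le k$. The function

$$
\phi(s)=R(s\mathbf x,\mathbf q)=\sum_m\mathbb Ef_m(sZ_m)
$$

satisfies the hypotheses of Lemma 1. The ratio $(\mathbb ES)^2/\mathbb ES^2$ equals $j/(j+k-1)$ for $S=S_j$, and $\kappa/(1+\kappa)$ for $S=P_\kappa$.

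Apply (5) to $(t\mathbf x,\mathbf q)$, with $t$ given by the lemma, and take the supremum over pairs. This gives the first inequality, together with

$$
J_0(\mathbf 0)-J_0(\hat{\mathbf x})\ge\frac{\kappa}{1+\kappa}\bar G_k-\kappa\lambda_0k-\eta .
$$

The choice $1+\kappa=\max\big(1,\sqrt{\bar G_k/(\lambda_0k)}\big)$ gives the second inequality. For (7), take $j=k$, let $\eta\to0$ and use Proposition 1. ∎

By (7), the relaxation also certifies the best $k$-sparse gain within a factor of two. It needs neither a ridge term nor a bound on the amplitudes.

**Proposition 6 (Complexity).** Consider the data terms of Table 1 or the absolute loss, with or without ridge, and rational inputs. The vectors $\hat{\mathbf x}_{j,k}$ and $\hat{\mathbf x}$ can be computed deterministically in time polynomial in the input size and $\log(1/\eta)$.

*Proof.* See Appendix A.4. ∎

**Remark 1.** The vector $\hat{\mathbf x}$ can initialize any descent method for an exact relaxation $J_\Psi$. A local minimizer $\mathbf x'$ reached in this way keeps the guarantees on $J_0$, since $J_0(\mathbf x')=J_\Psi(\mathbf x')\le J_\Psi(\hat{\mathbf x})\le J_0(\hat{\mathbf x})$.

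## 4 On the optimality of the guarantees

### 4.1 The gap of the relaxation

**Proposition 7.** For all $j,k\ge1$, the infimum of $G_j/\bar G_k$ over LS problems with $\bar G_k>0$ and $N\ge\max(j,k)$ is $j/(j+k-1)$.

*Proof.* Theorem 5 gives the lower bound. Let $N$ be a multiple of $k$. Let the rows of $\mathbf A$ be the indicator vectors of all subsets of $[N]$ of size $N/k$, and let $\mathbf y=\mathbf 1$. The pair $x_n=k/N$, $q_{mn}=a_{mn}k/N$ has $|\mathbf q|=k$ and $Z_m=1$. Hence $\bar G_k=H(\mathbf 0)$.

The matrix $\mathbf A^T\mathbf A/M$ has diagonal entries $1/k$ and a constant off-diagonal entry $\theta_N$, which tends to $1/k^2$. By symmetry and convexity, equal amplitudes are optimal on each support. Therefore

$$
\frac{G_j}{H(\mathbf 0)}=\frac{(j/k)^2}{j/k+j(j-1)\theta_N}\longrightarrow\frac{j}{j+k-1}\quad\text{as }N\to\infty. \qquad ∎
$$

### 4.2 Hardness of any improvement

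Let $f$ be a continuous convex function on $\mathbb R_{\ge0}$ of at most polynomial growth. Assume that it attains its minimum at some $z^*>0$, and that $g:=f(0)-f(z^*)>0$. Define

$$
W(\kappa)=\inf_{t\ge0}\mathbb Ef(tP_\kappa),
$$

and let $W^{**}$ be the convex envelope of $W$ on $\mathbb R_{\ge0}$.

**Theorem 8 (Hardness).** Fix such an $f$ and $K,\varepsilon>0$, and take $f_m=f$ for all $m$. Given $\mathbf A\in\{0,1\}^{M\times N}$ and $k$, it is NP-hard to distinguish between the following cases:

- (Yes) Some $k$ columns of $\mathbf A$ sum to $\mathbf 1$.
- (No) Every $\mathbf x$ with $\|\mathbf x\|_0\le Kk$ satisfies $H(\mathbf x)/M\ge W^{**}(\|\mathbf x\|_0/k)-\varepsilon$.

*Proof.* See Appendix B.1. ∎

**Corollary 1.** Assume P ≠ NP, and fix $\varepsilon>0$.

1. *Optimality of (6).* Let $f$ be as above and computable in polynomial time. Let $\lambda_0=\lambda M/k$ with $\lambda>0$ rational, and set $v=\inf_\kappa\{W(\kappa)+\lambda\kappa\}$. On Yes instances, Theorem 4 gives $J_0(\hat{\mathbf x})\le Mv+\eta$. No polynomial-time algorithm reaches $M(v-\varepsilon)$ on all of them.
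2. *Optimality of (G1).* For each of LS, LR and KL, and each rational $\kappa>0$, no polynomial-time algorithm always finds a $\kappa k$-sparse vector of gain at least $\big(\frac{\kappa}{1+\kappa}+\varepsilon\big)G_k$. In particular, the best constant ratio with $k$ entries is $1/2$.
3. *Optimality of (G2).* For each of LS, LR and KL, no polynomial-time algorithm always achieves $J_0(\mathbf 0)-J_0(\mathbf x)\ge(\sqrt{G_k}-\sqrt{\lambda_0k})^2+\varepsilon G_k$. This holds even when $\lambda_0k/G_k$ is restricted to any fixed open subinterval of $(0,1)$.
4. *Optimality of Example 1.* There is a universal $c>0$ with the following property. If $1+\kappa<c/\varepsilon^2$, no polynomial-time algorithm finds a $\kappa k$-sparse $\mathbf x$ with $\|\mathbf A\mathbf x-\mathbf y\|_1\le\varepsilon\|\mathbf y\|_1$ whenever an exact $k$-sparse solution exists.

*Proof.* See Appendix B.2. ∎

**Remark 2.** The sign condition on $\mathbf A$ cannot be dropped. In the No instances for LS with $\mathbf y=\mathbf 1$ and small $\varepsilon$, the angle between $\mathbf A\mathbf x\ne\mathbf 0$ and $\mathbf 1$ is bounded away from zero for all $Kk$-sparse $\mathbf x$. Replace $\mathbf A$ by $\mathbf A+\sigma\Pi\mathbf A$, where $\Pi$ projects onto $\mathbf 1^\perp$. This preserves the Yes case and multiplies the tangent of that angle by $1+\sigma$. Taking $\sigma$ large rules out every constant ratio for signed matrices.

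## 5 On the choice between columns and rows

We now compare (G2) with a standard method for the column-wise B-rex, the iteratively reweighted ℓ₁ algorithm:

$$
\mathbf x^0=\mathbf 0,\qquad
\mathbf x^{i+1}\in\operatorname*{argmin}_{\mathbf x\ge0}\Big\{H(\mathbf x)+\sum_n\beta_{\psi_n}'(x_n^i)\,x_n\Big\}. \tag{8}
$$

Here $\beta'_{\psi_n}(0)$ denotes the right derivative $\ell_n=\psi_n'(\alpha_n)-\psi_n'(0)$.

### 5.1 Least squares: columns are enough

**Proposition 9.** Consider LS with non-zero columns and $\psi_n(t)=\|\mathbf a_n\|^2t^2/2$, which gives the CEL0 penalty. Take any iterate $\mathbf x^i$ of (8) with $i\ge1$. Move each coordinate lying in $(0,\alpha_n)$, in turn, to the endpoint with the smaller value of $J_\Psi$. The resulting vector satisfies (G2).

*Proof.* Condition (CC) holds, so the moves do not increase $J_\Psi$, and they end at a point where $J_\Psi=J_0$. The iteration (8) does not increase $J_\Psi$ either. Since $\beta_{\psi_n}(t)\le\ell_nt$ with $\ell_n=\sqrt{2\lambda_0}\|\mathbf a_n\|$, the final value of $J_0$ is at most $\min_{\mathbf x}\{H(\mathbf x)+\sum_n\ell_nx_n\}$.

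Let $\mathbf x$ attain $G_k$. Optimality of its scale gives $\|\mathbf A\mathbf x\|^2=2G_k$ and $G(t\mathbf x)=(2t-t^2)G_k$. By the Cauchy–Schwarz inequality and non-negativity,

$$
\sum_n\ell_nx_n\le\sqrt{2\lambda_0k}\Big(\sum_n\|\mathbf a_n\|^2x_n^2\Big)^{1/2}\le\sqrt{2\lambda_0k}\,\|\mathbf A\mathbf x\|=2\sqrt{\lambda_0kG_k}.
$$

The decrease of $J_0$ is therefore at least

$$
\max_{t\ge0}\Big\{(2t-t^2)G_k-2t\sqrt{\lambda_0kG_k}\Big\}=\Big(\sqrt{G_k}-\sqrt{\lambda_0k}\Big)_+^2 . \qquad ∎
$$

This is a deterministic form of Maurey's argument. By Corollary 1, one weighted ℓ₁ problem followed by one sweep over the coordinates is worst-case optimal for non-negative LS.

### 5.2 Kullback-Leibler: reweighting can fail

We consider two families that satisfy (CC). One is $\psi_n(t)=H(t\mathbf e_n)$, which has the smallest curvature that (CC) allows. The other is the quadratic family of [1], with $\psi_n''=b^{-2}\sum_ma_{mn}^2y_m$.

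**Proposition 10.** Fix $\lambda_0>0$ and either family. There are $3\times3$ KL problems, indexed by $b\to0$, such that $G_2\to\infty$ while the gains of all iterates of (8) remain uniformly bounded.

*Proof.* See Appendix C. ∎

On these problems, (G2) shows that the row-wise method achieves a decrease of $(1-o(1))G_2$.

## 6 Conclusions and outlook

Assigning the generating functions of B-rex to the rows trades exactness for convexity. For non-negative problems with the data terms of [1], the price is at most a factor of two in the $k$-sparse gain. Unless P = NP, no polynomial-time method has a better constant. For the penalized criterion, the corresponding limit is (G2), and for general convex losses it is (6).

These are worst-case results, and we have not tested the method numerically. Problem (4) has about $MN$ variables. A solver that exploits its separation across rows would be needed to use it as an initialization on large images, or within path-following methods such as [4].

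## Appendix A. Rounding and guarantees

### A.1 Proof of Proposition 3

The output is a sum of $j$ atoms, so it is $j$-sparse. Moreover, $\Phi_0=H$ and $\Phi_j(\mathbf 0)=\mathbb ER(S_j\mathbf x,\mathbf q)$.

Let $I$ be a random index equal to $n$ with probability $p_n/k$, and to $0$ with the remaining probability. It suffices to prove that, for all $\mathbf w\ge0$ and $1\le i\le j$,

$$
\mathbb E\,\Phi_{i-1}(\mathbf w+\mathbf v_I)\le\Phi_i(\mathbf w), \tag{9}
$$

because the best atom does at least as well as the random one.

Fix $m$ and write $h(z)=f_m([\mathbf A\mathbf w]_m+z)$. Define a random variable $Y$ as follows. Given $I=n\ge1$, let $Y=a_{mn}x_n/q_{mn}$ with probability $q_{mn}/p_n$, and $Y=0$ otherwise. Given $I=0$, let $Y=0$.

Admissibility gives $\mathbb E[Y\mid I]=[\mathbf A\mathbf v_I]_m$. Furthermore, $Y$ has the law of $\xi Z_m'$, where $\xi$ is a Bernoulli variable of mean $1/k$ and $Z_m'$ is an independent copy of $Z_m$. Take these variables independent of $(S_{i-1},Z_m)$. Jensen's inequality yields

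$$
\mathbb Eh\big([\mathbf A\mathbf v_I]_m+S_{i-1}Z_m\big)\le\mathbb Eh\big(\xi Z_m'+S_{i-1}Z_m\big).
$$

Now condition on $\xi$ and $S_{i-1}$, and put $S=\xi+S_{i-1}$. The argument on the right is a convex combination of $SZ_m'$ and $SZ_m$, which have the same conditional law. By convexity, the right-hand side is at most $\mathbb Eh(SZ_m)$. Since $S$ has the law of $S_i$, summing over $m$ proves (9). ∎

### A.2 Proof of Lemma 1

Let $s_0$ minimize $\phi$ on $[0,1]$. If $s_0=0$, take $t=0$. Otherwise, replace $\phi$ by $\phi(s_0\,\cdot)$, which can only increase $\phi(0)-\phi(1)$. We may thus assume that $c:=-\phi'(1)\ge0$. Put $d=d_\phi(0,1)\ge0$, so that $\phi(0)-\phi(1)=c+d$.

For $s\ge0$, Taylor's formula gives

$$
d_\phi(s,1)=(s-1)^2\int_0^1(1-r)\,\phi''\big(1+r(s-1)\big)\,dr\le d\,(s-1)^2,
$$

because the integral is largest at $s=0$. Hence

$$
\phi(0)-\phi(s)=cs+d-d_\phi(s,1)\ge cs+d\,(2s-s^2).
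$$

Take $t=\mathbb ES/\mathbb ES^2$ and $s=tS$. Both $\mathbb Es$ and $\mathbb Es^2$ then equal $(\mathbb ES)^2/\mathbb ES^2$. Taking expectations completes the proof. ∎

### A.3 Details of Example 2

The case $\mathbf x=\mathbf 0$ is trivial. Otherwise, apply (6) to $\mathbf x/\kappa$ with $k=\|\mathbf x\|_0$. With $s=P_\kappa/\kappa$ and $\mathbf z=\mathbf A\mathbf x$,

$$
H(s\mathbf x)-H(\mathbf x)=(s-1)\|\mathbf z\|_1+\sum_my_m\log\frac{b+z_m}{b+sz_m}.
$$

The first term has mean zero. The event $s=0$ contributes at most $e^{-\kappa}\|\mathbf y\|_1\log(1+\|\mathbf z\|_\infty/b)$ to the mean of the second term. For $s>0$, concavity of the logarithm gives

$$
\log\frac{b+z_m}{b+sz_m}\le-\frac{z_m}{b+z_m}\log s\le\frac{z_m}{b+z_m}\Big(\frac1s-1\Big).
$$

Finally, $\frac1i\le\frac1{i+1}+\frac3{(i+1)(i+2)}$ for $i\ge1$. Therefore

$$
\mathbb E\big[(\kappa/P_\kappa-1)\mathbb 1_{P_\kappa\ge1}\big]\le\mathbb P(P_\kappa\ge2)+\frac3\kappa-\mathbb P(P_\kappa\ge1)\le\frac3\kappa. \qquad ∎
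$$

### A.4 Proof of Proposition 6

Choose $\bar z>0$ such that every $f_m$ comes within $\eta/M$ of its infimum somewhere on $[0,\bar z]$. For the listed losses, $\bar z$ can be taken of polynomial bit size. By convexity,

$$
f_m(z')\le f_m(z)+\eta/M\quad\text{whenever }\bar z\le z'\le z.
$$

Let $a_{\min}$ be the smallest positive entry of $\mathbf A$, and cap each $x_n$ at $\bar z/a_{\min}$. Every argument $S_ja_{mn}x_n/q_{mn}$ that changes remains at least $\bar z$, so the objective of (4) increases by at most $\eta$. The same cap applies to the minimization of $H$.

Next, mix $(\mathbf x,\mathbf q)$, with weight $\theta$, with the feasible pair defined by $\mathbf x=\mathbf 0$ and $q_{mn}=1/N$. This costs at most $\theta\big(H(\mathbf 0)-\sum_m\inf f_m\big)$, which is below $\eta$ for some $\theta$ of polynomial bit size. We may thus impose $q_{mn}\ge\theta/N$.

Introduce variables $p_n\ge q_{mn}$ with $\sum_np_n\le k$. The feasible set is now a rational polytope. On it, the objective is convex and has a Lipschitz constant of polynomial bit size. Its values and subgradients can be approximated in time polynomial in the input size and the number of requested digits. The ellipsoid method [22] therefore solves the problem to accuracy $\eta$ in the stated time.

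Algorithm 1 uses polynomially many evaluations of the losses, and evaluation errors add up over at most $N$ steps. Dividing $\eta$ by a polynomial factor absorbs all these errors. ∎

## Appendix B. Hardness results

### B.1 Proof of Theorem 8

A label cover instance consists of a regular $h$-uniform hypergraph $(\mathcal V,\mathcal E)$, finite sets $\Sigma$ and $\Sigma'$, and maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e\in\mathcal E$. A labelling $\sigma:\mathcal V\to\Sigma$ satisfies an edge $e$ *strongly* if the $h$ values $\pi_{e,v}(\sigma(v))$ are all equal. It satisfies $e$ *weakly* if at least two of them are equal.

We use the following result of Feige [19], in the form given in [20, 21].

> For all $h\ge2$ and $\delta>0$, there is a fixed set $\Sigma'$ for which it is NP-hard to distinguish between (a) some labelling strongly satisfies every edge, and (b) every labelling weakly satisfies at most a fraction $\delta$ of the edges.

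**Construction.** The rows of $\mathbf A$ are the pairs $(e,\omega)$, where $e\in\mathcal E$ and $\omega$ is a map from $\Sigma'$ to $e$. The columns are the pairs $(v,l)\in\mathcal V\times\Sigma$. The entry is $1$ if $v\in e$ and $\omega(\pi_{e,v}(l))=v$, and $0$ otherwise. Set $k=\#\mathcal V$. The construction has polynomial size, since $h$ and $\Sigma'$ are fixed.

**Case (a).** Select the columns $(v,\sigma(v))$. If $r$ is the common projection on $e$, then row $(e,\omega)$ is covered only by the column of the vertex $\omega(r)$. The selected columns thus sum to $\mathbf 1$.

**Case (b).** Let $\|\mathbf x\|_0\le Kk$, and put

$$
L_v=\{l:x_{v,l}>0\},\qquad j_e=\sum_{v\in e}\#L_v,\qquad \kappa_e=j_e/h .
$$

By regularity, the average of $\kappa_e$ over the edges is $\|\mathbf x\|_0/k$. Set $K'=4gK/\varepsilon$. Call $e$ *good* if $\kappa_e\le K'$ and the sets $\pi_{e,v}(L_v)$, $v\in e$, are pairwise disjoint.

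By Markov's inequality, at most a fraction $\varepsilon/(4g)$ of the edges have $\kappa_e>K'$. Label each vertex independently and uniformly from $L_v$, or arbitrarily if $L_v$ is empty. An edge with $\kappa_e\le K'$ that is not good is then weakly satisfied with probability at least $(hK')^{-2}$. Such edges therefore form a fraction at most $\delta(hK')^2$. With $\delta=\varepsilon/(4g(hK')^2)$, all but a fraction $\varepsilon/(2g)$ of the edges are good.

Fix a good edge and let $\omega$ be uniform. Each $r\in\bigcup_{v\in e}\pi_{e,v}(L_v)$ comes from a unique vertex $v(r)$. The indicators $\xi_r=\mathbb 1_{\omega(r)=v(r)}$ are independent Bernoulli variables of mean $1/h$, and

$$
[\mathbf A\mathbf x]_{e,\omega}=\sum_ru_r\xi_r
$$

with at most $j_e$ coefficients $u_r\ge0$. Pad the sum with zero coefficients to $j_e$ independent terms, and average over permutations of the coefficients. Convexity gives

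$$
\mathbb Ef([\mathbf A\mathbf x]_{e,\omega})\ge\mathbb Ef(tB)
$$

for some $t\ge0$, where $B$ is binomial with $j_e$ trials and success probability $1/h$. We may assume $t\le z^*$, since $B$ is an integer and $f$ is non-decreasing on $[z^*,\infty)$.

The standard coupling of Bernoulli and Poisson variables gives $\mathbb P(B\ne P_{\kappa_e})\le j_e/h^2\le K'/h$. Also, $\mathbb Ee^B\le\mathbb Ee^{P_{\kappa_e}}\le e^{2K'}$. By polynomial growth, $f(tB)$ and $f(tP_{\kappa_e})$ have second moments at most some $C$ that depends only on $f$ and $K'$. The Cauchy–Schwarz inequality yields

$$
\mathbb Ef(tB)\ge W(\kappa_e)-2\sqrt{CK'/h}.
$$

Fix $h$ so large that the last term is at most $\varepsilon/2$. This also fixes $\delta$.

On an edge that is not good, the average loss is at least $f(z^*)\ge W(\kappa_e)-g$, because $W\le f(0)$. Averaging over all edges and using Jensen's inequality,

$$
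\frac{H(\mathbf x)}M\ge\frac1{\#\mathcal E}\sum_eW(\kappa_e)-\varepsilon\ge W^{**}\Big(\frac{\|\mathbf x\|_0}{k}\Big)-\varepsilon. \qquad ∎
$$

### B.2 Proof of Corollary 1

In each part, the excluded algorithm would return, on Yes instances, a vector that cannot exist on No instances. Evaluating its output to a fixed accuracy would then separate the two cases.

**Part 1.** On a Yes instance, apply (6) to multiples of the indicator vector of the $k$ columns. This gives $J_0(\hat{\mathbf x})\le Mv+\eta$.

Now apply Theorem 8 with $K=g/\lambda$ and error $\varepsilon/2$. The affine function $\kappa\mapsto v-\lambda\kappa$ lies below $W$, and hence below $W^{**}$. On a No instance, every $Kk$-sparse vector therefore has $J_0/M\ge v-\varepsilon/2$. Every other vector has $J_0/M\ge f(z^*)+\lambda K=f(0)\ge v$.

**Parts 2 and 3.** Normalize the loss by $\tilde f(s)=(f(sz^*)-f(z^*))/g$. For a large integer $r$, we make the following choices.

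- For LS, take $y_m=1$. Then $\tilde f(s)=(s-1)^2$.
- For KL, take $b=r$ and $y_m=r+1$. Then $z^*=1$.
- For LR, repeat each row with $r+1$ labels $1$ and $r$ labels $0$, and let $f$ be the sum of these losses. Then $z^*=\log(1+1/r)$.

In the last two cases, $f''(sz^*)/f''(0)\to1$ locally uniformly as $r\to\infty$. Since $f'(z^*)=0$, it follows that $\tilde f(s)\to(s-1)^2$ locally uniformly.

Fix $\varepsilon'>0$. Recall that $\min_t\mathbb E(tP_\kappa-1)^2=1/(1+\kappa)$. We claim that, for $r$ large enough,

$$
\inf_{t\ge0}\mathbb E\tilde f(tP_\kappa)\ge\frac1{1+\kappa}-\varepsilon'\quad\text{for all }\kappa\ge0 .
$$

For $\kappa>1/\varepsilon'$, this follows from $\tilde f\ge0$. For $\kappa\le1/\varepsilon'$, we may take $t\le1$. The contribution of $\{P_\kappa>T\}$ to $\mathbb E(tP_\kappa-1)^2$ is then uniformly small for large $T$. Uniform convergence on $[0,T]$ and $\tilde f\ge0$ prove the claim.

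The lower bound is convex in $\kappa$, so it also holds for the convex envelope. Theorem 8 with error $g\varepsilon'$ then gives No instances on which

$$
\frac{G(\mathbf x)}{Mg}\le\frac{\|\mathbf x\|_0}{\|\mathbf x\|_0+k}+2\varepsilon'\quad\text{whenever }\|\mathbf x\|_0\le Kk .
$$

On Yes instances, $G_k=Mg$. Taking $K=\kappa$ and $\varepsilon'<\varepsilon/2$ proves Part 2.

For Part 3, take $\lambda_0=\lambda M/k$, with $\lambda$ rational and $\lambda/g$ in the given interval, and let $K=g/\lambda$. Vectors with more than $Kk$ entries do not decrease $J_0$. Maximizing over $\|\mathbf x\|_0$ for the other vectors shows that, on No instances,

$$
J_0(\mathbf 0)-\inf J_0\le\big(\sqrt{Mg}-\sqrt{\lambda_0k}\big)^2+2\varepsilon'Mg .
$$

**Part 4.** Let $f(z)=|z-1|$. For $\kappa\le1$, we have $W(\kappa)\ge\mathbb P(P_\kappa=0)\ge1/e$. For $\kappa\ge1$, the central limit theorem and continuity in $\kappa$ give $\inf_a\mathbb E|P_\kappa-a|\ge c_1\sqrt\kappa$ with a universal $c_1>0$. Hence $\mathbb E|tP_\kappa-1|$ is at least $1/2$ if $t\le1/(2\kappa)$, and at least $c_1/(2\sqrt\kappa)$ otherwise.

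Thus $W(\kappa)\ge c_0/\sqrt{1+\kappa}$ for a universal $c_0>0$. This bound is convex, so Theorem 8 gives the claim with $c=c_0^2$. ∎

## Appendix C. Proof of Proposition 10

For $c\ge2$, take

$$
\mathbf y=\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad
\mathbf A=\begin{pmatrix}1&0&1\\0&1&1\\0&0&c-2\end{pmatrix}.
$$

Up to a constant,

$$
H(\mathbf x)=x_1+x_2+cx_3-\log(x_1+x_3+b)-\log(x_2+x_3+b).
$$

For both families, $\psi_1''(t)=\psi_2''(t)=b^{-2}\chi(t/b)$ and $\psi_3''=2\psi_1''$, where $\chi(s)=(1+s)^{-2}$ or $\chi=1$. Since $\lambda_0=\int_0^{\alpha_n}t\psi_n''(t)\,dt$, we have $\alpha_3<\alpha_1=\alpha_2$. Therefore

$$
\ell_3=2\int_0^{\alpha_3}\psi_1''(t)\,dt<2\ell_1 .
$$

By scaling, the numbers $b\ell_n$ depend on neither $b$ nor $c$. Choose $c=2\ell_1-\ell_3$. Then $\bar c=bc$ is a positive constant, and $c\ge2$ for small $b$.

We show by induction that all iterates satisfy $x_1=x_2=0$. If the current iterate does, the weights in (8) are $\ell_1$, $\ell_1$ and some $w_3\le\ell_3$. Let $\mathbf x$ be the next iterate, and put $r_m=1/(x_m+x_3+b)$ for $m=1,2$. Optimality in $x_3$ gives

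$$
r_1+r_2\le c+w_3\le2\ell_1 .
$$

Suppose that $\max(x_1,x_2)>0$, say $x_1\ge x_2$. Optimality in $x_1$ then gives $r_2\ge r_1=1+\ell_1$, which is a contradiction.

Every iterate thus has gain at most $\sup_{s\ge0}\{2\log(1+s)-\bar cs\}$, which is finite and independent of $b$. On the other hand,

$$
G_2\ge G(\mathbf e_1+\mathbf e_2)=2\log(1+1/b)-2\longrightarrow\infty. \qquad ∎
$$
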